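# Counting the simulations and rounds needed for likelihood-free inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-free algorithms often spend their simulations in rounds, using each round to decide where to simulate next. We determine how much this can gain. For any convex class of simulators, we find, up to absolute constants, the smallest worst-case root mean squared error with which any algorithm can compute a scalar Bayes estimate under convex loss from $N$ simulations. Allowing only $K$ rounds multiplies this error by at most order $N^{1/(2\cdot3^K)}$. The factor is sharp for posterior medians, uniformly in $N$ and $K$. Posterior expectations are easier: one round of weighted approximate Bayesian computation is within a constant factor of every sequential or neural method. Whole posteriors are harder and can need order $\sqrt N$ rounds. As an application, we derive an explicit proposal that is near-optimal at every budget when the likelihood is known up to a constant factor. The asymptotically optimal square-root proposal can need exponentially more simulations.

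## 1 Introduction

When a likelihood can be sampled but not evaluated, the cost of Bayesian inference is usually counted in simulations. Approximate Bayesian computation (ABC) in its simplest form runs them all at once and takes a weighted average. Sequential Monte Carlo [1] and sequential neural methods [2] alternate between simulating and updating a proposal. They give up parallelism in the hope of needing fewer simulations.

Forrow and Baker [3] argued that such algorithms should be compared by their mean squared error in a posterior expectation $\bar f$. For independently sampled parameters and the importance sampling estimator, they found the asymptotically optimal proposal

$$q(d\theta)\propto |f(\theta)-\bar f|\,\sqrt{p(x^*|\theta)}\;\pi(d\theta), \tag{1}$$

where $\pi$ is the prior and $x^*$ the data. They left open the behavior at finite budgets and the best way to turn simulations into an estimate when parameters or data are continuous. Their adaptive algorithm used sixteen rounds, a number they did not optimize.

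These questions are linked, since the best proposal depends on the estimator and on what earlier rounds reveal. This paper optimizes over proposals, estimators and rounds together. Section 1.1 sets up the problem and Section 1.2 reviews earlier work. Section 2 finds the optimal error and the number of rounds needed to reach it. Section 3 gives a finite-budget replacement for Eq. 1. Complete proofs are in the supplement.

### 1.1 Simulators, summaries and algorithms

Let $\Theta$ be a compact metric space with prior $\pi$, and let the data space $\mathcal X$ be a standard Borel space with a $\sigma$-finite measure $\nu$. A *simulator* $P$ is a jointly measurable density $p(x|\theta)$ such that $\theta\mapsto p(\cdot|\theta)$ is continuous in $L^1(\nu)$. Continuity is automatic when $\Theta$ is finite. We assume that the evidence

$$Z(P)=\int p(x^*|\theta)\,\pi(d\theta)$$

is positive and finite. The data may be discrete or continuous, and the target is the exact posterior.

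What the user knows about the simulator is described by a class $\mathcal P$. We assume that $\mathcal P$ is *convex*: tossing a coin to decide which of two members to run gives another member. Examples include:

- Hölder, Sobolev and reproducing kernel balls for $p(x|\theta)$;
- monotonicity constraints, envelopes and lower bounds on the evidence;
- models with an unknown latent distribution and a known observation step;
- any intersection of these.

The goal is to compute a real-valued summary $T(P)$ of the posterior. We call $T$ *quasi-linear* if the sets $\{T\le t\}$ and $\{T\ge t\}$ are convex for every $t$.

Posterior expectations and quantiles are quasi-linear, because mixing simulators mixes their posteriors. So is any scalar Bayes estimate under convex loss, defined as the smallest minimizer of a finite posterior expected loss. Indeed, $T\le t$ exactly when the right derivative of that expected loss at $t$ is nonnegative, and mixing preserves both this condition and its negation.

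A *$K$-round algorithm* chooses $K$ batches of parameters and receives an independent simulation at each parameter. A batch and its size may depend on all earlier outputs and on a random seed. The total size is always at most $N$, and the final estimate $\hat T$ is arbitrary. Define

$$r_K(N)=\inf_{K\text{-round algorithms}}\ \sup_{P\in\mathcal P}\ \Big(\mathbb E_P\big[(\hat T-T(P))^2\big]\Big)^{1/2}.$$

The error of the best fully sequential algorithm is $r(N)=\inf_K r_K(N)$.

We will compare these errors with a quantity that involves no algorithm. Let

$$H_\theta^2(P,P')=\int\Big(\sqrt{p(x|\theta)}-\sqrt{p'(x|\theta)}\Big)^2\nu(dx),\qquad H^2=\sup_\theta H_\theta^2,$$

and for real $n>0$ define the *modulus*

$$\omega(n)=\sup\big\{|T(P)-T(P')|:\ P,P'\in\mathcal P,\ H^2(P,P')\le 1/n\big\}. \tag{2}$$

It measures how far the summary can move between two simulators that are hard to tell apart with $n$ simulations, wherever those are run.

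### 1.2 Earlier approaches to optimality

Within ABC, optimal proposals have been derived for particular estimators and efficiency scores [3, 4, 5], and convergence rates for particular algorithms [6, 7]. Recent minimax results for ABC [8] concern recovery of the true parameter as the observed dataset grows. Efficiency bounds for sequential experiments [9] treat regular estimation problems. Our bounds fix the data, hold at every budget, and allow any rate of convergence.

The closest results concern independent observations with no choice of design. Donoho and Liu [10] related the minimax error for a linear functional on a convex class to a Hellinger modulus, using a binary search over tests. Polyanskiy and Wu [11] obtained absolute constants by convex duality. Juditsky and Nemirovski [12] extended binary search to ratios and conditional quantiles, with high-probability guarantees up to logarithmic factors. We use both the search and the duality. Choosing an experiment through a minimax game goes back to Chernoff [13], and Rohde and Steinberger [14] combined a modulus with interactive data collection under privacy constraints.

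The effect of limiting rounds has been studied in specific problems, including root finding [15] and batched bandits [16], where doubly logarithmic round counts also appear. Our contributions are a sharp law for rounds that covers all convex classes and quasi-linear summaries, and the fact that posterior expectations need only one round even though the evidence is unknown.

## 2 Optimally choosing the number of rounds

**Theorem 1.** *For every convex class, every quasi-linear summary and all integers $N,K\ge1$,*

$$\tfrac14\,\omega(N)\ \le\ r(N)\ \le\ r_K(N)\ \le\ 2^{17}\,N^{1/(2\cdot3^K)}\,\omega(N). \tag{3}$$

*Conversely, for every $N$ there is a convex class on which the posterior median has $0<\omega(N)<\infty$ and, for every $K$,*

$$r_K(N)\ \ge\ 2^{-16}\,N^{1/(2\cdot3^K)}\,\omega(N). \tag{4}$$

Letting $K\to\infty$ shows that $r(N)$ equals $\omega(N)$ up to absolute constants. These do not depend on the prior, the acceptance rate, or the dimension of the parameters or data. We have not optimized them.

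The largest possible cost of using one, two or three rounds is of order $N^{1/6}$, $N^{1/18}$ or $N^{1/54}$. The cost stays bounded over all classes exactly when $K\ge\log_3\log N-O(1)$.

The upper bound comes from repeating Algorithm 1. Any two values of $T$ more than $\omega(n)$ apart can be separated by a test using order $n$ simulations from a single proposal (Section S2). Different values may need different proposals. The algorithm therefore runs in advance all the tests it is likely to need.

> **Algorithm 1: One round of refinement**
>
> *Input:* a guess $t$, a resolution $n\ge1$ and a width $G\ge1$.
>
> 1. For $j=0,\dots,\lfloor\log_4n\rfloor$, divide the line into cells of length $h_j=2^{j+2}\omega(n)$.
> 2. In one batch, test every level-$j$ cell contained in $[t-6Gh_j,\,t+6Gh_j]$. Each test uses $\lceil24(j+1)4^{-j}n\rceil$ simulations to decide whether $T$ lies to the left or right of the cell.
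> 3. Run a binary search from the coarsest level using these results. Stop when a required test is missing.

This uses at most $540\,Gn$ simulations and has root mean squared error at most

$$10\,\omega(n)+|t-T(P)|/G \tag{5}$$

(Section S3). Convexity gives $\omega(N/G)\le3\sqrt G\,\omega(N)$. Measured in units of $\omega(N)$, one round therefore turns an error $y$ into an error of order $\sqrt G+y/G$. The best $G$ gives $y^{1/3}$. The initial error is at most of order $\sqrt N$ in these units, which explains the exponent in Eq. 3.

### 2.1 Posterior medians can need every round

For Eq. 4, take a uniform prior on $[0,1]$ and a simulator that rarely matches the data. When it misses, it returns a sign whose mean is an increasing affine function of the posterior distribution function at $\theta$. Rejected simulations thus give a noisy indication of whether the parameter was too large.

Finding the median is then a noisy root-finding problem. After each round, some possible locations of the root have been sampled only sparsely. A perturbation at one of those locations moves the median without being detected (Section S4).

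### 2.2 Posterior expectations need one round

Equation 1 depends on the unknown $\bar f$, which suggests that expectations should also need several rounds. In the worst case they do not.

A *weighted ABC* algorithm fixes a proposal $q$, two functions $a$ and $b$, and an interval before simulating. It draws $\theta_i\sim q$ independently and returns

$$\hat T=\frac{\sum_{i=1}^N a(\theta_i,x_i)}{\sum_{i=1}^N b(\theta_i,x_i)}, \tag{6}$$

projected onto the interval. If the denominator is not positive, it returns the midpoint. Ordinary importance sampling ABC has $a=fb$. We also allow negative weights, as in higher-order kernels, and other numerators, as in regression adjustment with fixed coefficients.

**Theorem 2.** *Let $\mathcal P$ be convex, and let $T(P)$ be the posterior expectation of a function $f$ that is integrable under every posterior in the class. For every $N$, some weighted ABC algorithm has worst-case root mean squared error at most $14\,\omega(N)$, and hence at most $56\,r(N)$.*

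If the evidence were constant on $\mathcal P$, then $T$ would be linear, and the theorem would be a short step from the duality in [11]. The difficulty is that the evidence may vary over arbitrarily many orders of magnitude. We show that the modulus of the ratio controls its numerator and denominator separately, relative to the evidence of each simulator (Section S5). Two proposals, one for each end of the range of $T$, then serve for all values between them.

The proof also applies to a prescribed proposal, such as the prior. Given independent draws from it, no estimator improves on the best estimator of the form in Eq. 6 by more than a factor of 56 in the worst case. This includes amortized neural estimators evaluated at $x^*$.

### 2.3 Whole posteriors can need many rounds

Both theorems concern one summary at a time, and this restriction is necessary.

**Proposition 3.** *For all integers $K,n\ge1$, there is a convex class on a finite parameter space with the following property. With $N=K(K+1)n^2$ simulations, a $(K+1)$-round algorithm estimates the vector of posterior probabilities with Euclidean root mean squared error at most $\sqrt{2/n}$. Every $K$-round algorithm has worst-case error at least $1/2$.*

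The example is a hierarchy of models in which simulating at one level indicates where to look at the next (Section S6). Taking $n$ large and fixed gives the last row of Table 1.

| Target | Rounds needed to be within a constant factor of optimal on every convex class |
|---|---|
| One posterior expectation | $1$ |
| One posterior median | $\log_3\log N+O(1)$ |
| Any scalar Bayes estimate under convex loss | at most $\log_3\log N+O(1)$ |
| All posterior probabilities | at least of order $\sqrt N$ |

*Table 1: The value of sequential simulation depends on the target.*

## 3 Proposals for finite budgets

We now evaluate the modulus in the accept-or-reject setting of [3]. Suppose a reference likelihood $\ell:\Theta\to[0,1/2]$ is available, and all we know is that

$$\ell(\theta)/2\ \le\ \Pr(x=x^*\mid\theta)\ \le\ 3\ell(\theta)/2. \tag{7}$$

The distribution of rejected outputs given $\theta$ is the same throughout the class. In this section $\Theta$ may be any measurable space, and no continuity is required.

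Let $\mu$ be the posterior computed from $\ell$. Put $\bar f=\mathbb E_\mu f$ and $R=\mathbb E_\mu|f-\bar f|$, and assume $0<R<\infty$. Define $\phi=|f-\bar f|+R$ and

$$\rho_N=\mathbb E_\mu\Big[\phi(\theta)\,\min\big\{1,(N\ell(\theta))^{-1/2}\big\}\Big].$$

**Theorem 4.** *On the class in Eq. 7, every sequential algorithm estimates the posterior expectation of $f$ with worst-case root mean squared error at least $\rho_N/100$. Ordinary importance sampling ABC with proposal*

$$q_N(d\theta)\propto\phi(\theta)\sqrt{\ell(\theta)}\;\mathbf 1\{\ell(\theta)\ge1/N\}\;\pi(d\theta), \tag{8}$$

*projected onto $[\bar f-R,\bar f+R]$, has error at most $4\rho_N$. The algorithm returns $\bar f$ if nothing is accepted or if the right side of Eq. 8 vanishes.*

Equation 8 differs from Eq. 1 in two ways. The term $R$ accounts for uncertainty in the expectation itself. The indicator removes parameters where even the whole budget would yield less than one expected acceptance under $\ell$. Truncated proposals are already used in practice [17], and Theorem 4 gives a near-optimal level at which to truncate.

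Truncation can matter exponentially. Take a uniform prior on the ball of radius $2\sqrt d$ in $\mathbb R^d$, with $\ell(\theta)=\frac12e^{-\|\theta\|^2/2}$ and $f=\mathbf 1\{\theta_1>0\}$. As $d\to\infty$, the following hold (Section S7):

- With $\lceil1.7^d\rceil$ simulations from Eq. 8, the worst-case error tends to zero.
- The same is true with $\lceil1.7^d\rceil$ simulations from $\mu$, after discarding accepted parameters with very small $\ell$.
- With at most $1.8^d$ simulations from Eq. 1, computed using $\ell$, every estimator has worst-case error at least $1/8-o(1)$.

The asymptotic preference for Eq. 1 over posterior sampling is therefore reversed at fixed accuracy in this example. The asymptotic variance is dominated by regions with almost no posterior mass. Chatterjee and Diaconis [18] identified the same effect in ordinary importance sampling.

## 4 Discussion

For a convex class of simulators, one modulus determines the best achievable error for every quasi-linear summary. Sequential simulation gains at most a constant factor for an expectation. For a median it can gain a factor of order $N^{1/6}$, and each further round reduces the largest possible remaining gain to its cube root.

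These are worst-case statements. A sequential algorithm can still do much better on favorable members of a broad class, for example by discovering a narrow posterior. It can also exploit assumptions that mixing destroys, such as a log-concave likelihood or Gaussian outputs with an unknown mean function. Theorem 2 shows that any unbounded worst-case advantage over weighted ABC for a posterior expectation must come from a nonconvex assumption.

The proposals and weights in Theorems 1 and 2 depend on the class and come from an existence argument. We count simulations only and do not bound the cost of computing them. Efficient constructions, sharp constants and guarantees that adapt to the individual simulator remain open.

---

# Supplementary material

## S1 Basic properties of the modulus

### S1.1 Lower bound for sequential algorithms

Let $\mathbb P$ and $\mathbb P'$ be the laws of an algorithm's record, including its seed, under $P$ and $P'$. Their affinity is $\mathcal A=\int\sqrt{d\mathbb P\,d\mathbb P'}$. Integrate the inequality

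$$|T(P)-T(P')|\le|\hat T-T(P)|+|\hat T-T(P')|$$

against $\sqrt{d\mathbb P\,d\mathbb P'}$ and apply Cauchy–Schwarz. The larger of the two root mean squared errors is then at least

$$\tfrac12\,\mathcal A\,|T(P)-T(P')|. \tag{S1}$$

We may assume that exactly $N$ simulations are run. Condition on the seed and integrate out the outputs from last to first. Each contributes a factor $1-H_\theta^2/2\ge1-H^2/2$. If $H^2\le1/N$, then $\mathcal A\ge(1-\frac1{2N})^N\ge\frac12$. Hence $r(N)\ge\omega(N)/4$. This argument uses neither convexity nor continuity.

### S1.2 Changing the budget

The function $\omega$ is nonincreasing. For a convex class, we claim that

$$\omega(n)\le3\sqrt m\,\omega(mn)\qquad\text{for } n>0,\ m\ge1. \tag{S2}$$

Given $P$ and $P'$, put $p_u=p\cos^2u+p'\sin^2u$ for $0\le u\le\pi/2$. Cauchy–Schwarz gives $\sin u\cos u\,(\sqrt p+\sqrt{p'})\le\sqrt{p_u}$, so

$$\big|\partial_u\sqrt{p_u}\big|=\frac{\sin u\cos u\,|p'-p|}{\sqrt{p_u}}\le\big|\sqrt{p'}-\sqrt p\big|.$$

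Thus $H(P_u,P_v)\le|u-v|\,H(P,P')$. If $H^2(P,P')\le1/n$, divide the path into $\lceil\frac\pi2\sqrt m\rceil\le3\sqrt m$ equal pieces. The summary changes by at most $\omega(mn)$ across each piece, which proves Eq. S2.

Since $H^2\le2$, the range of $T$ has diameter $\omega(1/2)$. Therefore

$$\sup T-\inf T\le5\sqrt n\,\omega(n)\qquad\text{for } n\ge1. \tag{S3}$$

The upper bounds in Theorems 1 and 2 are trivial if $\omega(N)$ is zero or infinite. In proving them we assume it is neither. Then every $\omega(n)$ is positive and finite, and $I=[\inf T,\sup T]$ is a bounded interval of positive length.

## S2 Deriving proposals by duality

We use Fan's minimax theorem [19] in the following form. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be convex. If a real function $\Phi(x,y)$ is concave and upper semicontinuous in $x$ and convex in $y$, then

$$\max_x\inf_y\Phi=\inf_y\max_x\Phi.$$

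Once a proposal $q$ is fixed, we write $Pg=\iint g(\theta,x)\,p(x|\theta)\,\nu(dx)\,q(d\theta)$.

**Lemma S1.** *Let $\mathcal C\subset\mathcal P\times\mathcal P$ be nonempty and convex. Let $\gamma$ be an affine function on $\mathcal C$ with $\gamma\le H^2$. Then there are a proposal $q$ and a measurable function $g$ with $|g|\le1$ such that*

$$2(Pg-P'g)-Pg^2-P'g^2\ \ge\ \gamma(P,P')\qquad\text{for all }(P,P')\in\mathcal C.$$

*Proof.* The function $H_\theta^2(P,P')$ is continuous in $\theta$ and jointly convex in $(P,P')$. Apply the minimax theorem to $\int H_\theta^2\,dq-\gamma$, with $q$ in the weakly compact set of probability measures on $\Theta$. This gives one $q$ with $\int H_\theta^2\,dq\ge\gamma$ throughout $\mathcal C$.

Next apply the theorem to

$$\Phi(g,(P,P'))=2(Pg-P'g)-Pg^2-P'g^2-\gamma(P,P'),$$

with $g$ in the weak-\* compact unit ball of $L^\infty(q\otimes\nu)$. This function is affine in the pair and concave in $g$. It is upper semicontinuous in $g$, because $Pg^2=\sup_{|h|\le1}\{2P(gh)-Ph^2\}$ is a supremum of continuous functions.

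For a given pair, choose $g=(p-p')/(p+p')$, with $0/0=0$. Then

$$\Phi=\iint\frac{(p-p')^2}{p+p'}\,d\nu\,dq-\gamma\ \ge\ \int H_\theta^2\,dq-\gamma\ \ge\ 0.$$

Hence a single $g$ makes $\Phi$ nonnegative for all pairs. ∎

**Lemma S2.** *Let $T$ be quasi-linear and let $b-a>\omega(n)$. There is a one-round test with $m$ simulations that asserts either "$T>a$" or "$T<b$". Under every $P\in\mathcal P$, its assertion is false with probability at most $e^{-m/(8n)}$.*

*Proof.* If $\{T\le a\}$ or $\{T\ge b\}$ is empty, one of the assertions is always true. Otherwise apply Lemma S1 to $\mathcal C=\{T\ge b\}\times\{T\le a\}$ with $\gamma=1/n$. There is then a constant $c$ such that, on these two sets respectively,

$$2Pg-Pg^2\ge2c+\frac1{2n},\qquad 2P'g+P'g^2\le2c-\frac1{2n}.$$

Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$Pe^{-g/2}\le e^{-c/2-1/(8n)},\qquad P'e^{g/2}\le e^{c/2-1/(8n)}.$$

Draw $m$ parameters independently from $q$. Assert "$T>a$" if the average of $g$ exceeds $c$, and "$T<b$" otherwise. Markov's inequality gives the bound on both sets. When $a<T<b$, both assertions are true. ∎

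## S3 Error after $K$ rounds

### S3.1 One round

We prove Eq. 5 for a guess $t\in I$. Translate so that $I$ starts at zero, and let $D=\lfloor\log_4n\rfloor$. By Eqs. S2 and S3,

$$h_j>\omega(4^{-j}n),\qquad 4h_D>8\sqrt n\,\omega(n)\ge|I|.$$

The level-$j$ cells are the intervals $[ih_j,(i+1)h_j]\subset[0,4h_D]$ with $i$ an integer. Test the cells selected by Algorithm 1 using Lemma S2, with independent simulations for each test. A level-$j$ test errs with probability at most $e^{-3(j+1)}$.

At most $12G$ cells are tested at each level, and $4^{-j}n\ge1$. The number of simulations is therefore at most

$$12G\sum_{j\ge0}25(j+1)4^{-j}n\le540\,Gn.$$

The search starts from $J_D=[0,4h_D]$. Given $J_j=[a,a+4h_j]$, it stops if either of the two middle cells was not tested. Otherwise it sets

- $J_{j-1}=[a,a+2h_j]$ if the left test asserts $T<a+2h_j$;
- failing that, $J_{j-1}=[a+2h_j,a+4h_j]$ if the right test asserts $T>a+2h_j$;
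- $J_{j-1}=[a+h_j,a+3h_j]$ in the remaining case.

The search ends at $J_{-1}$ at the latest. It returns the midpoint of its last interval, projected onto $I$.

Suppose that every test consulted is correct. Then every interval contains $T$. If the search reaches $J_{-1}$, the error is at most $h_0=4\omega(n)$. If it stops at a level $j\ge0$, some point of $J_j$ is more than $6Gh_j$ from $t$. In that case $|t-T|>6Gh_j-4h_j\ge2Gh_j$, and the error is at most $2h_j\le|t-T|/G$.

Now suppose that the first incorrect test consulted is at level $j$. The cells consulted at that level are determined by higher levels, so this event has probability at most $2e^{-3(j+1)}$. The error is at most $4h_j$, since both $T$ and the final interval lie in $J_j$. These events contribute at most

$$\sum_{j\ge0}2e^{-3(j+1)}\cdot256\cdot4^j\,\omega(n)^2\le36\,\omega(n)^2$$

to the mean squared error. Combining the two cases gives Eq. 5.

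For $0<n<1$, we run no simulations and return $t$. The error is at most $|I|\le5\omega(1)\le5\omega(n)$, so Eq. 5 still holds.

### S3.2 Repeating the round

Start from any point of $I$, and put $y_0=5\sqrt N$. For $k=1,\dots,K$, define

$$G_k=y_{k-1}^{2/3},\qquad n_k=\frac{2^{k-K-1}N}{540\,G_k},\qquad y_k=2^{10+(K-k)/2}\,y_{k-1}^{1/3}.$$

All $G_k$ are at least one. In round $k$, apply Section S3.1 with $n_k$, $G_k$ and the previous estimate. The total number of simulations is at most $\sum_k2^{k-K-1}N\le N$.

Let $e_k$ be the worst-case root mean squared error after round $k$. Equation S3 gives $e_0\le y_0\,\omega(N)$. Suppose $e_{k-1}\le y_{k-1}\,\omega(N)$. Conditioning on the previous estimate and using Eq. 5, Minkowski's inequality and Eq. S2, we obtain

$$e_k\le\Big(30\sqrt{1080}\;2^{(K-k)/2}\sqrt{G_k}+\frac{y_{k-1}}{G_k}\Big)\,\omega(N)\le y_k\,\omega(N).$$

Finally,

$$y_K\le y_0^{3^{-K}}\,2^{\sum_{j\ge0}(10+j/2)3^{-j}}\le5^{1/3}\,2^{15+3/8}\,N^{1/(2\cdot3^K)}\le2^{17}N^{1/(2\cdot3^K)}.$$

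Together with Section S1.1, this proves Eq. 3. ∎

## S4 Lower bound for posterior medians

### S4.1 The class

Take the uniform prior on $[0,1]$ and set $\eta=1/(3N)$. Let $F$ range over continuously differentiable functions with $F(0)=0$, $F(1)=1$ and $\frac12\le F'\le\frac32$.

The simulator $P_F$ returns $x^*$ with probability $\eta F'(\theta)$. Otherwise it returns $+$ with conditional probability $b=(1+2F(\theta))/4$, and $-$ with conditional probability $1-b$. For the lower bound we will use only these simulators. We take $\mathcal P$ to be their convex hull.

The posterior distribution function of $P_F$ is $F$. All members of $\mathcal P$ have evidence $\eta$, so their posterior distribution functions are convex combinations of such functions and satisfy the same slope bounds.

For $P_F$, we have

$$\big|p(+|\theta)-(1+2F(\theta))/4\big|\le\tfrac34\cdot\tfrac32\,\eta=\frac3{8N}.$$

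By averaging, the same inequality holds for every member of $\mathcal P$ and its posterior distribution function. Total variation distance is at most $H_\theta$. Two members with $H^2\le1/N$ therefore have posterior distribution functions within $2N^{-1/2}+\frac3{2N}\le4N^{-1/2}$ of each other. Since the slopes are at least $\frac12$,

$$\omega(N)\le8/\sqrt N. \tag{S4}$$

The median is not constant on $\mathcal P$, so $\omega(N)>0$ by Eq. S3.

### S4.2 Hiding a perturbation in each round

Define

$$\varepsilon_k=2^{k-K-5},\qquad w_0=\tfrac12,\qquad w_k=\varepsilon_k\,(w_{k-1}/N)^{1/3},\qquad u_k=\sqrt N\,w_k.$$

Then $u_k=\varepsilon_ku_{k-1}^{1/3}$, so

$$u_K\ \ge\ (\sqrt N/2)^{3^{-K}}\,2^{-\sum_{j\ge0}(j+5)3^{-j}}\ \ge\ 2^{-9}N^{1/(2\cdot3^K)}. \tag{S5}$$

If $u_K<1$, then Eq. 4 already follows from $r_K(N)\ge\omega(N)/4$. Assume therefore that $u_K\ge1$. Working backwards shows that every $u_k\ge1$. Consequently $w_k^2\ge1/N$ for all $k$, and $w_k\le w_{k-1}/32$.

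Fix a continuously differentiable function $\beta:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and has $|\beta'|\le4$. Fix also a $K$-round algorithm.

We construct admissible functions $F_k$ with medians $t_k$ such that

$$F_k(\theta)=\tfrac12+\theta-t_k\quad\text{on }W_k=[t_k-w_k,\,t_k+w_k]\subset[0,1].$$

For $|s|\le w_k/8$, the function

$$F_k^s(\theta)=F_k(\theta)-s\,\beta\big((\theta-t_k)/w_k\big)$$

is then admissible, has median $t_k+s$, and has slope one on $[t_k-w_k/2,\,t_k+w_k/2]$.

Let $\tau_k$ be the supremum, over these $s$, of the total variation distance between the records of the first $k$ rounds under $F_k$ and $F_k^s$. Records include the seed. We start with $F_0(\theta)=\theta$ and $t_0=\frac12$, so that $\tau_0=0$.

Suppose $F_{k-1}$ has been chosen. Let $X_s$ count the parameters in the first $k$ rounds that lie within $w_k$ of $t_{k-1}+s$. This count is determined by the record of the first $k-1$ rounds. Averaging over $s$ uniform on $[-w_{k-1}/8,\,w_{k-1}/8]$ shows that some $s$ satisfies

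$$\mathbb E_{F_{k-1}}X_s\le8Nw_k/w_{k-1}.$$

For that $s$, set $F_k=F_{k-1}^s$, $t_k=t_{k-1}+s$ and $X=X_s$. The required form on $W_k$ holds because $w_k\le w_{k-1}/32$. With $m=4\varepsilon_k^2/w_k^2$, Markov's inequality gives

$$\mathbb P_{F_k}(X>m)\le\tau_{k-1}+\frac{8Nw_k}{w_{k-1}\,m}=\tau_{k-1}+2\varepsilon_k. \tag{S6}$$

Now compare $F_k$ with any $F_k^s$. Their simulators agree outside $W_k$. Inside $W_k$, apply the chain rule for Kullback–Leibler divergence to the acceptance indicator and the sign, and bound each term by the $\chi^2$ divergence. One simulation has divergence at most

$$\frac{\eta^2/4}{(\eta/2)(1/2)}+\frac{s^2/4}{3/16}\le\eta+\frac{w_k^2}{48}\le2w_k^2.$$

Halt the first $k$ rounds just before the number of simulations in $W_k$ would exceed $m$. By the chain rule and Pinsker's inequality, the two halted records are within $\sqrt m\,w_k=2\varepsilon_k$ in total variation.

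For any event $E$ concerning the first $k$ rounds, $E\cap\{X\le m\}$ is determined by the halted record. Hence

$$\mathbb P_{F_k}(E)-\mathbb P_{F_k^s}(E)\le\mathbb P_{F_k}(X>m)+2\varepsilon_k.$$

With Eq. S6, this gives $\tau_k\le\tau_{k-1}+4\varepsilon_k$, and so $\tau_K\le\frac14$.

The functions $F_K^{\pm w_K/8}$ have medians $w_K/4$ apart. Their full records are within $\frac12$ in total variation, so their affinity is at least $\frac12$. Equations S1, S4 and S5 show that the worst-case error of the algorithm is at least

$$\frac{w_K}{16}=\frac{u_K}{16\sqrt N}\ge2^{-16}N^{1/(2\cdot3^K)}\,\omega(N).$$

This completes the proof of Theorem 1. ∎

## S5 Weighted ABC for posterior expectations

### S5.1 Error of a projected ratio

**Lemma S3.** *Let $Z>0$ and $T=A/Z\in[t_0,t_1]$. Let $\hat T$ be the projection of $\hat A/\hat Z$ onto this interval if $\hat Z>0$, and its midpoint otherwise. Put $D(t)=(\hat A-t\hat Z)-(A-tZ)$. Then*

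$$Z\,|\hat T-T|\le\max\{|D(t_0)|,|D(t_1)|\}.$$

*Proof.* If $\hat Z>0$ and $\hat T>T$, then $\hat A\ge\hat T\hat Z$, so $D(\hat T)\ge Z(\hat T-T)$. The case $\hat T<T$ is symmetric. In both cases the claim follows because $D$ is affine.

If $\hat Z\le0$, then $D(t_1)-D(t_0)\ge Z(t_1-t_0)\ge2Z|\hat T-T|$. ∎

### S5.2 Proof of Theorem 2

After an affine change of $f$, assume that $I=[0,1]$. Both $Z(P)$ and $A(P)=Z(P)T(P)$ are affine in $P$. Write $\omega=\omega(N)$ and $\kappa=(1+\sqrt2)\,\omega$. Primes denote values at $P'$.

**Nearby simulators.** Suppose $H^2(P,P')\le1/N$. Mix both simulators with the same $Q\in\mathcal P$, giving $Q$ weight $1-\lambda$. This does not increase $H^2$. The two summaries become

$$\frac{A+vT(Q)}{Z+v}\quad\text{and}\quad\frac{A'+vT(Q)}{Z'+v},\qquad\text{where } v=\frac{1-\lambda}{\lambda}Z(Q).$$

For every $Q$, any $v\ge0$ can be obtained by choosing $\lambda$. Keeping $v$ fixed and letting $T(Q)\to0$ gives

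$$|AZ'-A'Z+v(A-A')|\le\omega\,(Z+v)(Z'+v).$$

Combining the cases $v=0$ and $v=\sqrt{2ZZ'}$ yields

$$|A-A'|\le\omega\big(Z+Z'+2\sqrt{2ZZ'}\big)\le\kappa\,(Z+Z'). \tag{S7}$$

**Arbitrary simulators.** Let $z=\inf_{\mathcal P}Z$. If $NH^2(P,P')>1$, mix both with $Q$ using $\lambda=1/(NH^2)$. By convexity of $H^2$, Eq. S7 applies to the mixtures. Divide by $\lambda$ and let $Z(Q)\to z$. Together with Eq. S7, this shows that every pair satisfies

$$|A-A'|\le\kappa\big(Z+Z'+2zNH^2(P,P')\big). \tag{S8}$$

If $z=0$, let $Z'\to0$ in Eq. S8. Since $0\le A'\le Z'$, we get $T(P)\le\kappa$ for all $P$, so $\kappa\ge1$. The constant estimate $\frac12$ then proves the theorem. Assume from now on that $z>0$.

**The numerator.** By Eq. S8, Lemma S1 applies on $\mathcal P\times\mathcal P$ with

$$\gamma=\frac{A-A'-\kappa(Z+Z')}{2\kappa zN}.$$

Call the resulting proposal $q_0$, and put $g_0=4\kappa zNg$. Rearranging the conclusion gives, for all $P$ and $P'$,

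$$A-Pg_0+\frac{Pg_0^2}{8\kappa zN}-\kappa Z\ \le\ A'-P'g_0-\frac{P'g_0^2}{8\kappa zN}+\kappa Z'.$$

Choose $c_0$ between the supremum of the left side and the infimum of the right side. Then every $P\in\mathcal P$ satisfies

$$|A-Pg_0-c_0|+\frac{Pg_0^2}{8\kappa zN}\le\kappa Z. \tag{S9}$$

Applying the same argument to $1-f$ gives $q_1$, $g_1$ and $c_1$ satisfying Eq. S9 with $Z-A$ in place of $A$.

**The ratio.** Sample from $q=(q_0+q_1)/2$. For $j=0,1$, put

$$a_j(\theta,x)=c_j+g_j(\theta,x)\,\frac{dq_j}{dq}(\theta),$$

and let $\hat A_j$ be the average of $a_j$ over the $N$ simulations. These averages estimate $A$ and $Z-A$ respectively.

If $\delta$ is the absolute bias of either average, Eq. S9 gives $\delta\le\kappa Z$. Since $dq_j/dq\le2$, it also bounds the variance by $16\kappa z(\kappa Z-\delta)$. The mean squared error of each average is therefore at most

$$\delta^2+16\kappa Z(\kappa Z-\delta)\le16\kappa^2Z^2.$$

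Use Eq. 6 with $a=a_0$, $b=a_0+a_1$ and the interval $[0,1]$. In Lemma S3, $|D(0)|$ and $|D(1)|$ are the errors of $\hat A_0$ and $\hat A_1$. Thus

$$\mathbb E(\hat T-T)^2\le32\kappa^2\le(14\,\omega)^2.\qquad∎$$

For a prescribed proposal $q$, replace $H^2$ by $\int H_\theta^2\,dq$ throughout, including in Eq. 2, and omit the first step of Lemma S1. Section S1.1 remains valid for independent draws from $q$. This proves the last claim of Section 2.2.

## S6 Whole posteriors

Let $\Theta$ be the nodes of a complete $M$-ary tree whose leaves have depth $K+1$, where $M=2(N+1)$. Take the uniform prior. For a distribution $\lambda$ on the leaves, let $\lambda(v)$ be the mass of the subtree rooted at $v$.

At an internal node, the simulator returns each child $c$ with probability $\lambda(c)$. At a leaf $v$, it returns $x^*$ with probability $\lambda(v)$. Otherwise it returns a blank. This class is convex, and the posterior is $\lambda$.

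**With $K+1$ rounds.** Start $n$ independent walkers at the root. In each round, a walker runs $Kn$ simulations at its node and moves to the first child returned. It is discarded if all outputs are blank.

A walker reaches leaf $v$ with probability $\lambda(v)(1-\delta_v)$, where $0\le\delta_v\le\min\{1,Ke^{-Kn\lambda(v)}\}$. Estimate $\lambda(v)$ by the number of walkers reaching $v$, divided by $n$. The total variance is at most $1/n$. The squared bias is at most

$$\sum_v\lambda(v)\cdot K\lambda(v)e^{-Kn\lambda(v)}\le1/n.$$

**With $K$ rounds.** Let $\lambda$ be a point mass at a uniformly random leaf. Consider a modified run in which, during round $k$, every simulation at depth $k$ or more returns a blank.

In this run, the parameters chosen in round $k$ depend only on the seed and the true path down to depth $k-1$. Each chosen node at depth $k$ or more lies on the path with conditional probability at most $1/M$. The true and modified runs therefore agree with probability at least $1-N/M$.

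The output of the modified run is independent of the last step of the path. It is at distance less than $1/\sqrt2$ from at most one point mass. The true error is thus at least $1/\sqrt2$ with probability at least $1-(N+1)/M=\frac12$. This proves Proposition 3. ∎

## S7 Finite-budget proposals

Subtract a constant from $f$ so that $\bar f=0$. Write the likelihood as $\ell(1+h)$ with $|h|\le\frac12$, and abbreviate $\mathbb E_\mu g$ to $\mu(g)$. Then

$$T=\frac{\mu(hf)}{1+\mu(h)}\in[-R,R].$$

Put $m=\min\{1,(N\ell)^{-1/2}\}$ and $S=\{N\ell\ge1\}$.

### S7.1 Lower bound

Acceptance probabilities are at least $\ell/2$, and rejection probabilities are at least $\frac14$. Two members of the class therefore satisfy

$$H_\theta^2\le\ell^2(h-h')^2\Big(\frac1{2\ell}+1\Big)\le\ell\,(h-h')^2 \tag{S10}$$

where $\ell>0$, and they agree where $\ell=0$. Any pair with $|h-h'|\le m$ thus has $H^2\le1/N$.

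Let $s=\operatorname{sign}f$ and $\alpha=\mu(|f|m)$. The pair $h=\pm sm/2$ gives

$$\omega(N)\ge\frac{\alpha}{1-\mu(sm)^2/4}\ge\alpha.$$

The pair $h=(s-\mu(s))/8\pm m/4$ gives

$$\omega(N)\ge\frac{|R\,\mu(m)/16-\mu(fm)/2|}{1-\mu(m)^2/16}\ge\frac{R\,\mu(m)}{16}-\frac\alpha2.$$

Hence $\rho_N=\alpha+R\,\mu(m)\le25\,\omega(N)\le100\,r(N)$, by Section S1.1.

### S7.2 Upper bound

Consider $M$ independent simulations from a proposal $q=\psi\,\mu$, where $\psi>0$ on $S$. Give each simulation the weight

$$W=\frac{\mathbf 1\{x=x^*\}\,\mathbf 1_S(\theta)}{\psi(\theta)\,\ell(\theta)}.$$

On $S$ this is proportional to the usual importance weight. For functions $g$ of $\theta$,

$$\mathbb E[Wg]=\mu\big((1+h)g\mathbf 1_S\big),\qquad \mathbb E[W^2g^2]\le\tfrac32\,\mu\Big(\frac{g^2\mathbf 1_S}{\psi\ell}\Big).$$

Let $\hat A$ and $\hat Z$ be the averages of $Wf$ and $W$. They estimate $A=\mu((1+h)f)$ and $Z=1+\mu(h)\ge\frac12$. Lemma S3 gives

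$$|\hat T-T|\le2\big(|\hat A-A|+R\,|\hat Z-Z|\big).$$

Separate bias from variance, and use $f^2+R^2\le\phi^2$ and $1/\ell=Nm^2$ on $S$. The root mean squared error is at most

$$3\,\mu(\phi\mathbf 1_{S^c})+\bigg(\frac{12N}{M}\,\mu\Big(\frac{\phi^2m^2\mathbf 1_S}{\psi}\Big)\bigg)^{1/2}. \tag{S11}$$

Equation 8 corresponds to $\psi=\phi m\mathbf 1_S/\mu(\phi m\mathbf 1_S)$. With $M=N$, Eq. S11 becomes

$$3\,\mu(\phi\mathbf 1_{S^c})+\sqrt{12}\,\mu(\phi m\mathbf 1_S)\le4\rho_N.$$

If $\mu(S)=0$, the estimate $\bar f$ has error at most $R\le\rho_N$. This proves Theorem 4. ∎

### S7.3 Gaussian example

Here $\phi=1$, and $\|\theta\|^2/d\to1$ in probability under $\mu$. Since $e^{1/2}<1.68$, we have $\rho_N\to0$ whenever $N\ge1.68^d$. This proves the first claim.

For sampling from $\mu$, apply Eq. S11 with $\psi=1$, $N=\lceil1.68^d\rceil$ and $M=\lceil1.7^d\rceil$. The error is at most $3\rho_N+\sqrt{12N/M}$, which tends to zero.

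The proposal in Eq. 1 is $\mathcal N(0,2I_d)$ conditioned on the prior ball. That ball has probability at least $\frac12$ by Markov's inequality. Take

$$h=\pm\tfrac12\operatorname{sign}(\theta_1)\,\mathbf 1\{\|\theta\|^2\ge d\}.$$

The two posterior expectations differ by $\frac12\mu(\|\theta\|^2\ge d)$, which tends to $\frac14$. By Eq. S10,

$$\int H_\theta^2\,dq\le(4\pi)^{-d/2}\int_{\|\theta\|^2\ge d}e^{-3\|\theta\|^2/4}\,d\theta\le\big(\sqrt2\,e^{1/4}\big)^{-d}.$$

Since $\sqrt2\,e^{1/4}>1.8$, the affinity of the two records tends to one for any budget up to $1.8^d$. Equation S1 then gives a worst-case error of at least $1/8-o(1)$ for every estimator. ∎
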